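# The Price of Privacy in Bandit Convex Optimization Is $d^{5/2}/\varepsilon$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the additive cost of pure differential privacy in adversarial bandit convex optimization, up to logarithmic factors. For bounded convex losses on any convex body in $\mathbb R^d$, we give an $\varepsilon$-differentially private algorithm with expected regret $\tilde O(d^{3/2}\sqrt T+d^{5/2}/\varepsilon)$ against an oblivious adversary. The first term is the best rate known without privacy. The second term is optimal: once $T\ge d^4/\varepsilon$, every $\varepsilon$-differentially private algorithm suffers regret $\Omega(d^{5/2}/\varepsilon)$, even for Lipschitz losses on the Euclidean ball. The two bounds identify the minimax regret throughout the regime $d^4/T\le\varepsilon\le d/\sqrt T$.

## 1 Introduction

Bandit convex optimization is a $T$-round game on a convex body $\mathcal K\subset\mathbb R^d$. An adversary fixes convex functions $f_1,\dots,f_T:\mathcal K\to[0,1]$. In round $t$ the learner picks $a_t\in\mathcal K$ and is told the single number $f_t(a_t)$. Its performance is measured by the expected *regret*
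$$\mathbb E\Big[\sum_{t=1}^T f_t(a_t)\Big]-\inf_{y\in\mathcal K}\sum_{t=1}^T f_t(y).$$

When prices or doses are tuned in this way, each loss describes one person, and later actions can expose it. Guha Thakurta and Smith (2013) gave a differentially private algorithm with regret $\tilde O(dT^{3/4}/\varepsilon)$ for Lipschitz losses. For multi-armed bandits, Asi, Raman and Talwar (2025) used batching to reduce the cost of privacy to a factor $1/\sqrt\varepsilon$. They asked, as Agarwal and Singh (2017) had, whether the cost can be made *additive* under adversarial bandit feedback. We answer this question for general convex losses and find the size of the additive term.

**Main Contributions.** We prove an upper bound of $\tilde O(d^{3/2}\sqrt T+d^{5/2}/\varepsilon)$ (Theorem 1) and a lower bound of $\Omega(d^{5/2}/\varepsilon)$ (Theorem 4). They have two consequences.

1. **Low privacy.** For $\varepsilon\ge d/\sqrt T$, a private algorithm attains the best known non-private regret, including its dependence on $d$.
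2. **High privacy.** For $d^4/T\le\varepsilon\le d/\sqrt T$, the minimax regret is $\tilde\Theta(d^{5/2}/\varepsilon)$.

| | Earlier work | This paper |
|---|---|---|
| Non-private upper bound | $d^{3/2}\sqrt T$ | |
| Private upper bound | $dT^{3/4}/\varepsilon$; $\ d^{3/2}\sqrt{T/\varepsilon}$ (†) | $d^{3/2}\sqrt T+d^{5/2}/\varepsilon$ |
| Lower bound on the privacy term | $d/\varepsilon$ | $d^{5/2}/\varepsilon$ |

*Table 1: Logarithmic factors are omitted. (†) is what the batching of Asi et al. (2025) would give from the best non-private rate, granting tolerance to Laplace noise.*

### 1.1 Related Works

**Bandit Convex Optimization.** Bakhtiari, Jamieson, Lattimore and Ratliff (2026) obtain regret $\tilde O(d^{3/2}\sqrt T)$ by combining Gaussian smoothing, online Newton steps and restarts. Their method continues those of Lattimore and György (2023) and Fokkema et al. (2024). The optimistic surrogate behind these methods goes back to Bubeck, Lee and Eldan (2017). Restarting once the regret is negative goes back to Hazan and Li (2016), and He and Zhang (2026) restart on a scalar test. The non-private skeleton of our algorithm belongs to this line of work, and we claim no novelty for it. Rajaraman and Han (2026) use hidden curvature to prove non-private lower bounds beyond $d\sqrt T$. Our hard instance borrows that idea.

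**Private Online Learning.** We use tree aggregation (Dwork et al., 2010; Chan et al., 2011). Agarwal and Singh (2017) showed that its cost is additive for linear losses with full information, where gradients do not depend on the injected noise. For Lipschitz convex losses with full information, Asi et al. (2024) obtain $\tilde O(\sqrt T+T^{1/3}\sqrt d/\varepsilon^{2/3})$ under approximate privacy.

**Private Bandits.** Ene, Nguyen and Vladu (2021) give a projection-free algorithm with regret of order $T^{3/4}/\varepsilon$, and Zheng et al. (2020) treat local privacy. Additive bounds are known for stochastic multi-armed bandits (Azize and Basu, 2022) and for linear contextual bandits with stochastic rewards (Zhou, 2026).

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|y\|_A^2=y^\top Ay$, $\mathbb B$ for the unit ball and $\Delta$ for the Laplacian. The vector $\xi$ is always standard Gaussian, and $C$ denotes absolute constants. The notation $\tilde O$ hides powers of $\log T$.

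We identify a quadratic polynomial $q$ on $\mathbb R^d$ with the symmetric $(d+1)\times(d+1)$ matrix for which $q(y)=(1,y)^\top q\,(1,y)$. Then $q\le q'$ pointwise if and only if $q\preceq q'$.

### 2.2 The Bandit Convex Optimization Problem

The adversary is oblivious, and the learner knows $\mathcal K$ and $T\ge2$. We assume only that the losses are convex with values in $[0,1]$. By John's theorem we may assume $\frac1d\mathbb B\subseteq\mathcal K\subseteq\mathbb B$.

Let $\mathcal K_0=(1-1/T)\mathcal K$, and let $\Pi$ be the Euclidean projection onto $\mathcal K_0$. Every $f_t$ is $dT$-Lipschitz on $\mathcal K_0$. Restricting the comparator to $\mathcal K_0$ changes the regret by at most $1$.

### 2.3 Differential Privacy

**Definition 1.** An algorithm is *$\varepsilon$-differentially private* if, for all loss sequences $f,f'$ that differ in one round and all measurable $E\subseteq\mathcal K^T$,
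$$\mathbb P_f(a_{1:T}\in E)\le e^\varepsilon\,\mathbb P_{f'}(a_{1:T}\in E).$$

We index tree aggregation as follows. If $2^a$ is the largest power of two dividing $i$, put $\mathcal I(i)=\{i-2^a+1,\dots,i\}$ and $i^+=i+2^a$. Let $k=\lfloor\log_2T\rfloor+1$. For $n\le T$, the blocks $\mathcal I(i)$ with $i\le n<i^+$ partition $\{1,\dots,n\}$, and there are at most $k$ of them. Each index lies in at most $k$ of the blocks $\mathcal I(1),\dots,\mathcal I(T)$.

## 3 An Additive Upper Bound for Private Convex Bandits

**Theorem 1 (Upper bound).** For every convex body $\mathcal K\subset\mathbb R^d$ and every $\varepsilon\in(0,1]$, there is an $\varepsilon$-differentially private algorithm with worst-case expected regret
$$O\Big(d^{3/2}\sqrt T\,\log^{17}T+\frac{d^{5/2}\log^{23}T}{\varepsilon}\Big).$$

The proof is unchanged if the learner rounds $a_t$ using its own randomness and observes a value in $[0,1]$ with mean $f_t(a_t)$. Taking $\mathcal K$ to be a simplex thus gives an additive bound for multi-armed bandits, although not with the best dependence on the number of arms. Through the Lovász extension, Theorem 1 also applies to private bandit submodular minimization (Cardoso and Cummings, 2019).

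### 3.1 Proof of Theorem 1

The algorithm runs in *epochs*, which are divided into *phases*. In a phase it performs private gradient descent on Gaussian smoothings of the losses, with a fixed covariance. The phase ends when enough curvature has accumulated, and that curvature is added to a public quadratic regularizer $Q$. The epoch ends when $Q$ is large at the current point. This certifies that the epoch's regret is negative, up to a mean-zero term.

Three ideas lead to the exponent $5/2$.

- **Pure privacy from Gaussian noise.** Each round contributes one private scalar along public directions. Adding Laplace noise to that scalar with probability $T^{-2}$ makes Gaussian releases purely private. Related comparisons for linear queries appear in Hardt and Talwar (2010) and Nikolov, Talwar and Zhang (2013).
- **Noise nearly as large as the exploration.** The tree noise moves the iterate by about $\sqrt d$ standard deviations, and it is correlated with the gradients. We charge this correlation to curvature by comparing the algorithm with a noiseless path (Lemmas 7 and 10).
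- **Curvature updates that do not accumulate noise.** An epoch has about $d$ phases, so adding a noisy Hessian after each one would lose a factor $\sqrt d$. We instead use one noisy copy to select a subspace and an independent copy to measure along it (Lemma 11).

Let $C_0$ be a sufficiently large absolute constant. The constants $C$ never depend on it. Set
$$L=C_0\log T,\quad \kappa=\sqrt{\frac Td}+\frac{\sqrt d\,L^6}{\varepsilon},\quad \rho=dL^{11},\quad\lambda=\frac1{\rho L},\quad b=\frac\kappa\lambda,\quad W=\kappa d^2L^{17}.$$
If $W\ge T$, playing a fixed point proves the theorem. We therefore assume $W<T$, so that $d,\kappa\rho,b,1/\lambda\le T$. Define the known functions
$$Q_0(y)=W(1+\|y\|^2),\qquad v(y)=T^{14}\operatorname{dist}(y,\mathcal K_0)^2.$$

> **Algorithm 1: Private Newton method with restarts**
>
> *Start of an epoch.* Set $Q=Q_0$, $o=0$ and $j=1$.
>
> *Start of phase $j$.* Set $A=\nabla^2Q/\kappa$ and use the local coordinates $\omega(y)=A^{1/2}(y-o)$. Let $V(w)=\mathbb E\,v(\omega^{-1}(w+\xi))$, $p_0=0$ and $\vartheta_0=0$.
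>
> *Round $i=1,2,\dots$ of the phase.*
>
> 1. For $\theta\in[0,1]$ let $c(\theta)=\arg\min_w\{\theta V(w)+\frac\kappa2\|w-p_{i-1}\|^2\}$. Call $\theta$ *critical* if
> $$Q(\omega^{-1}(c(\theta)))\ge24W\quad\text{or}\quad\vartheta_{i-1}+\theta\,\Delta V(c(\theta))\ge b.$$
> 2. If no $\theta$ is critical, the round is *ordinary*.
>    - Set $c_i=c(1)$, draw $\xi_i$, and play $\Pi(\omega^{-1}(c_i+\xi_i))$.
>    - With probability $T^{-2}$, add $\operatorname{Lap}(L/\varepsilon)$ noise to the observed loss. Let $Y_i$ be the resulting value if $\|\xi_i\|^2\le dL$, and $0$ otherwise.
>    - Set $\hat g_i=\nabla V(c_i)+Y_i\xi_i$ and $\hat H_i=\nabla^2V(c_i)+Y_i(\xi_i\xi_i^\top-I)$.
>    - Release $-\frac1\kappa\sum_{l\in\mathcal I(i)}\hat g_l+Z_i$, where $Z_i\sim\mathcal N(0,L^{-6}I)$. Also release $\sum_{l\in\mathcal I(i)}\operatorname{tr}\hat H_l+\mathcal N(0,\kappa^2d^2)$.
>    - Obtain $p_i$ and $\vartheta_i$ by summing these two kinds of release over the blocks that partition $\{1,\dots,i\}$.
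> 3. Otherwise the round is *closing*. Let $\theta$ be the smallest critical value.
>    - Set $c_i=c(\theta)$, $\hat H_i=\theta\nabla^2V(c_i)$ and $z=\omega^{-1}(c_i)$. Play $0$ and ignore the loss.
>    - If $Q(z)\ge24W$, start a new epoch. If not, run Algorithm 2 and start phase $j+1$.

We index a round by its position $i$ in the phase or by its global time $t$, as convenient. For a round $t$, let $D_t$ be the $d\times(d+1)$ matrix with $D_t(1,y)=\omega(y)-c_t$. Define the quadratic $\hat h_t=\frac\lambda8D_t^\top\hat H_tD_t$.

> **Algorithm 2: Curvature update after phase $j$**
>
> 1. Let $\hat S_j=L^{-2}Q^{-1/2}\big(\sum_t\hat h_t\big)Q^{-1/2}$, where $t$ ranges over the rounds of the phases in $\mathcal I(j)$.
> 2. Release $S'=\hat S_j+N'_j$ and $S''=\hat S_j+N_j$. All entries of $N_j$ and $N_j'$ are independent $\mathcal N(0,1/(dL^6))$.
> 3. Let $P_j$ project onto the eigenvectors of $(S'+S'^\top)/2$ with eigenvalue at least $1/L$.
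> 4. Let $u_j=L\,Q^{1/2}S''^\top P_jS''Q^{1/2}$. Set $o\leftarrow\arg\min_y\{\frac\kappa2\|y-z\|_A^2+u_j(y)\}$ and $Q\leftarrow Q+u_j$.

Theorem 1 follows from the next two lemmas, proved in Appendices A and C.

**Lemma 2 (Privacy guarantee).** Algorithm 1 is $\varepsilon$-differentially private.

**Lemma 3 (Utility guarantee).** The expected regret of Algorithm 1 is at most $10W+4$.

## 4 A Matching Lower Bound

**Theorem 4 (Lower bound).** There are absolute constants $c>0$ and $d_0$ such that the following holds. Let $d\ge d_0$, $\varepsilon\in(0,1]$ and $T\ge d^4/\varepsilon$. For every $\varepsilon$-differentially private algorithm on $\mathbb B\subset\mathbb R^d$, there are $1$-Lipschitz convex losses with values in $[0,1]$ on which its expected regret is at least $c\,d^{5/2}/\varepsilon$.

**Corollary 5 (Minimax regret).** For $d\ge d_0$ and $d^4/T\le\varepsilon\le d/\sqrt T$, the minimax regret under $\varepsilon$-differential privacy is $\tilde\Theta(d^{5/2}/\varepsilon)$, both on the ball and on the worst convex body.

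Taking $T\approx d^4/\varepsilon$, with $\varepsilon$ a large negative power of $d$, also rules out every bound of the form $\tilde O(\operatorname{poly}(d)\sqrt T+d^{\alpha}/\varepsilon)$ with $\alpha<5/2$.

The hard instance splits an action into halves $(p,q)$ and is built from
$$F(p,q)=\|p-Bq\|-\gamma\langle u,q\rangle,$$
where $B$ is a hidden rotation, $u$ is a hidden unit vector and $\gamma$ is small. To find $u$ at low cost, the learner must explore $\Omega(d)$ directions close to the subspace $\{p=Bq\}$. This takes $\Omega(d^2)$ nats of information about $B$. We show that a unit of regret buys a private learner only $O(\varepsilon/\sqrt d)$ nats, which gives the exponent $5/2$. Appendix D makes this precise.

## 5 Remaining Questions

The lower bound is proved for pure privacy, and we do not know whether approximate privacy allows a smaller exponent. We have not determined the minimax regret for $T<d^4/\varepsilon$, nor shown that the term $d^{3/2}\sqrt T$ is necessary. The upper bound holds in expectation against oblivious adversaries. We have not optimized its logarithms or analyzed the running time.

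## References

- N. Agarwal, K. Singh. The price of differential privacy for online learning. ICML 2017.
- H. Asi, T. Koren, D. Liu, K. Talwar. Private online learning via lazy algorithms. arXiv:2406.03620, 2024.
- H. Asi, V. Raman, K. Talwar. Faster rates for private adversarial bandits. arXiv:2505.21790, 2025.
- A. Azize, D. Basu. When privacy meets partial information. NeurIPS 2022.
- A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
- C. Borell. Convex measures on locally convex spaces. Arkiv för Matematik, 1974.
- S. Bubeck, Y. T. Lee, R. Eldan. Kernel-based methods for bandit convex optimization. STOC 2017.
- A. R. Cardoso, R. Cummings. Differentially private online submodular minimization. AISTATS 2019.
- T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.
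- C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.
- A. Ene, H. Nguyen, A. Vladu. Projection-free bandit optimization with privacy guarantees. AAAI 2021.
- H. Fokkema, D. van der Hoeven, T. Lattimore, J. Mayo. Online Newton method for bandit convex optimisation. COLT 2024.
- A. Guha Thakurta, A. Smith. (Nearly) optimal algorithms for private online learning in full-information and bandit settings. NeurIPS 2013.
- M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
- E. Hazan, Y. Li. An optimal algorithm for bandit convex optimization. Preprint, 2016.
- L. He, L. Zhang. Efficient bandit convex optimization on the Euclidean ball via shared orthogonal basis maintenance. arXiv:2612.04942, 2026.
- V. Karwa, S. Vadhan. Finite sample differentially private confidence intervals. ITCS 2018.
- T. Lattimore, A. György. A second-order method for stochastic bandit convex optimisation. COLT 2023.
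- A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC 2013.
- N. Rajaraman, Y. Han. The price of hidden curvature. arXiv:2607.18652, 2026.
- K. Zheng, T. Cai, W. Huang, Z. Li, L. Wang. Locally differentially private (contextual) bandits learning. NeurIPS 2020.
- X. Zhou. A simple weighted regression for private linear contextual bandits. arXiv:2612.04644, 2026.

## Appendix A: Proof of Lemma 2

We first record facts that hold on every run. Since $u_j\succeq0$, the regularizer only grows within an epoch. Hence $Q\ge Q_0\ge W$ and $A\succeq I$. As $Q$ is a nonnegative quadratic with Hessian $\kappa A$, the parallelogram law gives, for all $y,y'$,
$$\kappa\|y-y'\|_A^2\le4Q(y)+4Q(y'),\qquad Q(y')\le2Q(y)+\kappa\|y-y'\|_A^2.\tag{1}$$

Call a round *active* if it is ordinary, or if it is closing with $\theta>0$. In an active round $Q(\omega^{-1}(c_t))\le24W$, by continuity in $\theta$. Therefore
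$$\tfrac2\kappa I\preceq D_tQ^{-1}D_t^\top\preceq\tfrac{100}\kappa I.\tag{2}$$
The upper bound is equivalent to $\kappa\|\omega(y)-c_t\|^2\le100\,Q(y)$ for all $y$, which follows from (1). It remains true for every later $Q$ in the epoch. The lower bound follows by testing on vectors of the form $(0,A^{-1/2}w)$.

Suppose two inputs differ only in round $t$. Fix all vectors $\xi_s$, and fix the Laplace perturbations of all rounds other than $t$. The actions are then a function of the transcript of releases, so it suffices to compare the densities of that transcript.

Each release has mean affine in $Y_t$, with coefficients determined by earlier releases. Given a transcript, the only thing that can differ between the two inputs is the value $x$ of the perturbed loss in round $t$. The density of the transcript is therefore a factor common to both inputs times
$$\psi(x)=\exp(\alpha x-\beta x^2/2).$$
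Here $\alpha$ and $\beta$ are the same for both inputs. The number $\beta$ is the sum, over releases, of the squared norm of the coefficient of $x$ divided by the noise variance. If $\beta=0$ then $\alpha=0$, and there is nothing to prove.

Otherwise round $t$ is ordinary and $\|\xi_t\|^2\le dL$. It enters at most $k$ gradient releases, $k$ trace releases and $2k$ matrix releases. By (2), its coefficient in a matrix release has Frobenius norm at most $L^{-2}\cdot\frac\lambda8\cdot\frac{100}\kappa\cdot2dL\le1/\kappa$. So, with $\sigma=L/\varepsilon$,
$$\beta\le\frac{k\,dL^7+kL^2+2k\,dL^6}{\kappa^2}\le\frac1{\sigma^2}.$$

Averaging over the perturbation in round $t$ replaces $\psi$ by
$$\Psi(x)=(1-T^{-2})\psi(x)+T^{-2}\bar\psi(x),\qquad\bar\psi(x)=\mathbb E\,\psi(x+\operatorname{Lap}(\sigma)).$$
The logarithm of the Laplace density is $1/\sigma$-Lipschitz, so $|\bar\psi'|\le\bar\psi/\sigma$.

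Let $a=|\alpha-\beta x|=|\psi'(x)|/\psi(x)$. With probability more than $1/10$, the Laplace variable has the sign of $\alpha-\beta x$ and magnitude in $[\sigma,2\sigma]$. Hence $\bar\psi(x)\ge\psi(x)e^{a\sigma-2}/10$, and
$$\frac{|\Psi'(x)|}{\Psi(x)}\le\frac1\sigma+a\min\{1,\,100T^2e^{-a\sigma}\}\le\frac{1+\log(100T^2)}\sigma\le\varepsilon.$$
The two inputs evaluate $\Psi$ at two points of $[0,1]$. Their densities thus differ by a factor of at most $e^\varepsilon$. ∎

## Appendix B: Helper Lemmas

Let $\tau=T^{-10}$. In this appendix $\phi:\mathbb R^d\to\mathbb R$ is convex with $T^{15}$-Lipschitz gradient, and $G(w)=\mathbb E\,\phi(w+\xi)$. The first lemma is a form of the known properties of the optimistic surrogate (Lattimore and György, 2023).

**Lemma 6 (Surrogate).** Fix $c$, and let $g=\nabla G(c)$ and $H=\nabla^2G(c)$. The convex function $s(w)=(G(c+\lambda w)-G(c))/\lambda$ satisfies:

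1. $\phi(c+w)\ge G(c)+s(w)-2\operatorname{tr}H-\tau$ for all $w$.
2. $\frac\lambda4w^\top Hw-\tau\le s(w)-\langle g,w\rangle\le\lambda\,w^\top Hw+\tau$ whenever $\|w\|\le\rho$.

*Proof.* Let $\chi(a)=\mathbb E\,\phi(c+a\xi)$, which is convex in $a$, and take $a=1/(1-\lambda)$. Convexity of $\phi$ gives $G(c+\lambda w)\le\lambda\phi(c+w)+(1-\lambda)\chi(a)$. Rearranging,
$$\phi(c+w)\ge G(c)+s(w)-\frac{\chi(a)-\chi(1)}{a-1}.$$
The last quotient is at most $\chi'(a)=a\,\mathbb E\,\Delta\phi(c+a\xi)$, by Gaussian integration by parts. At a point $a\xi$ with $\|\xi\|^2\le dL$, the density of $\mathcal N(0,a^2I)$ is at most $e^{2\lambda dL}\le3/2$ times that of $\mathcal N(0,I)$. The other points contribute at most $a\,dT^{15}\,\mathbb P(\|\xi\|^2>dL)\le\tau$. This proves part 1.

For $\|x\|\le1/L$ we have
$$\nabla^2G(c+x)=\mathbb E\big[\nabla^2\phi(c+\xi)\,e^{\langle x,\xi\rangle-\|x\|^2/2}\big].$$
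The weight has second moment at most $e$. It lies in $[1/2,2]$ except with probability $2e^{-L^2/8}$. By Cauchy–Schwarz, $\frac12H-\tau^2I\preceq\nabla^2G(c+x)\preceq2H+\tau^2I$. Taylor's theorem now gives part 2. ∎

The next lemma holds for all $c$ at once, so $c$ may depend on the noise in any way.

**Lemma 7 (Noise is absorbed by curvature).** Fix $r\in\mathbb R^d$, and let $\zeta\sim\mathcal N(0,\nu^2I)$ with $0\le\nu\le L^{-2}$. With probability at least $1-e^{-L/4}$, every $c\in\mathbb R^d$ satisfies
$$2\langle\nabla G(c)-\nabla G(r),\zeta\rangle\le\langle\nabla G(c)-\nabla G(r),c-r\rangle+\Delta G(c)+\tau.$$

*Proof.* Average the tangent planes of $\phi$ at the points $c+\xi$ and integrate by parts. This gives the affine minorant
$$m_c(w)=G(c)+\langle\nabla G(c),w-c\rangle-\Delta G(c)\le\phi(w).$$
Let $e(w)=\phi(r+w)-\phi(r)-\langle\nabla\phi(r),w\rangle$, which is convex and nonnegative. Put $\Theta=\mathbb E\,e(\xi)=G(r)-\phi(r)$ and $B_c=G(r)-m_c(r)$. Then
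$$0\le\Theta\le B_c\le\langle\nabla G(c)-\nabla G(r),c-r\rangle+\Delta G(c),$$
where the last step uses convexity of $G$.

By Markov's inequality, the symmetric convex set $\mathcal C=\{w:\max(e(w),e(-w))\le6\Theta\}$ has Gaussian measure at least $2/3$. For such a set, Borell's lemma (Borell, 1974) gives $\mathbb P(\xi\notin a\mathcal C)\le2^{-a/2}$ for all $a\ge1$. So $L\zeta\in\mathcal C$ except with probability $2^{-L/2}$. On that event, $m_c(r+L\zeta)\le\phi(r+L\zeta)$ yields, for every $c$,
$$L\langle\nabla G(c)-\nabla\phi(r),\zeta\rangle\le\phi(r)-m_c(r)+6\Theta\le7B_c.$$

The fixed vector $\nabla G(r)-\nabla\phi(r)$ equals $\mathbb E[e(\xi)\xi]$. Truncating the component of $\xi$ along it at $\sqrt L$ shows that its norm is at most $\sqrt L\,\Theta+\tau$. Except with probability $2e^{-L/2}$, its inner product with $\zeta$ is therefore at most $\Theta/L+\tau/2$ in absolute value.

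Together these give $\langle\nabla G(c)-\nabla G(r),\zeta\rangle\le8B_c/L+\tau/2$, and the claim follows. ∎

We also use Bernstein's inequality in the following form. A sum of $n$ martingale differences with conditional sub-exponential norms at most $a$ is at most $Ca(\sqrt{nx}+x)$ in absolute value, except with probability $2e^{-x}$.

## Appendix C: Proof of Lemma 3

With probability at least $1-1/T$ no Laplace noise is ever added. At a cost of $1$ in regret, we analyze the algorithm without it. Let $J=dL^3$, and note that $k\le L/100$ and $Jb=W/L^2$.

### C.1 Setup

**Extended losses.** Let $\bar f_t(y)=\min_{x\in\mathcal K_0}\{f_t(x)+T^{14}\|y-x\|^2\}$. Both $\bar f_t$ and $v$ are Moreau envelopes, so they are convex with $T^{15}$-Lipschitz gradients. For $x\in\mathcal K_0$ we have $\|y-x\|^2\ge\|y-\Pi y\|^2+\|\Pi y-x\|^2$. Since $f_t$ is $T^2$-Lipschitz on $\mathcal K_0$,
$$f_t(\Pi y)+v(y)-\tau\le\bar f_t(y)\le f_t(\Pi y)+v(y).\tag{3}$$

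Put $\phi_t=\bar f_t\circ\omega^{-1}$ in an ordinary round and $\phi_t=\theta\,v\circ\omega^{-1}$ in a closing round. Appendix B applies to $\phi_t$ because $A\succeq I$. Let $G_t$ be its smoothing, and define
$$g_t=\nabla G_t(c_t),\quad H_t=\nabla^2G_t(c_t),\quad\ell_t(y)=\langle g_t,\omega(y)-c_t\rangle,\quad h_t=\tfrac\lambda8D_t^\top H_tD_t\succeq0.$$
Let $s_t(y)$ be the surrogate of Lemma 6 evaluated at $w=\omega(y)-c_t$. In an inactive round all of these vanish. In a closing round $\hat H_t=H_t$.

**Quantities in a phase.** The released iterate is $p_i=x_i+\zeta_i$, where
$$x_i=-\frac1\kappa\sum_{l\le i}\hat g_l,\qquad\zeta_i=\sum_{l\le i<l^+}Z_l.$$

Define a noiseless *reference path* by $r_0=0$ and $r_i=\arg\min_w\{G_i(w)+\frac\kappa2\|w-r_{i-1}\|^2\}$. In this definition $G_i$ is computed as if every remaining round were an ordinary round of this phase, with $f_t=0$ for $t>T$. Since the adversary is oblivious, the whole path is determined when the phase starts. Write $g_i'=\nabla G_i(r_i)=\kappa(r_{i-1}-r_i)$ and $\bar r_i=r_i\mathbf 1\{\|r_i\|\le2\rho\}$.

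For ordinary rounds put
$$\eta_i=\hat g_i-g_i,\qquad x_i^\circ=c_i-\zeta_{i-1},\qquad\delta_i=x_i-r_i,\qquad\delta_i^\circ=x_i^\circ-r_i.$$
If the phase has $n$ ordinary rounds, let
$$M=\kappa\sum_{i\le n}\langle Z_i,\bar r_i-\bar r_{i^+}\rangle,\qquad\mathsf e=\kappa p_n+\sum_{i\le n}g_i=\kappa\zeta_n-\sum_{i\le n}\eta_i.$$

**Quantities in an epoch.** For phase $j$ we write $Q_j,\omega_j,M_j,\mathsf e_j$, so that $Q_1=Q_0$. Let $\mathcal H_j$ be the sum of $h_t$ over phase $j$, with partial sums $\mathcal H_{<j}$ and $\mathcal H_{\le j}$. If the phase ends with an update, define $S_j$ like $\hat S_j$ but with $h_t$ in place of $\hat h_t$. Put $E_j=\hat S_j-S_j$, and let $T_j$ be the number of rounds in that sum.

### C.2 Concentration

**Lemma 8.** With probability at least $1-T^{-3}$, the following hold in all phases.

(a) We have $\|\zeta_i\|^2\le d$, $\ |\langle Z_i,\bar r_{i^+}\rangle|\le\rho/L$ and $\|N_j\|,\|N_j'\|\le L^{-2}$. In each ordinary round, the conclusion of Lemma 7 holds for $(G_i,r_i,\zeta_{i-1})$.

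(b) After any number $n$ of ordinary rounds, $|\vartheta_n-\sum_{i\le n}\operatorname{tr}H_i|\le2\kappa dL$. Moreover, for $w_i=x_i^\circ$ and for $w_i=\delta_i^\circ$,
$$\Big|\sum_{i\le n}\langle\eta_i,w_i\rangle\mathbf 1\{\|w_i\|\le\rho\}\Big|\le C\rho L\sqrt n.$$

(c) Suppose $j\le J$ and $Q_j\preceq T^{20}I$. Then $|\sum_{l\le j}\langle\mathsf e_l,\omega_l(y)\rangle|\le W/2$ whenever $Q_j(y)\le L^4W$. If phase $j$ ends with an update, then also
$$\|E_j\|\le\frac{C\lambda}\kappa\big(\sqrt{dLT_j}+dL\big),$$
$$\sum_{l\le j}Q_l^{1/2}N_l^\top P_lN_lQ_l^{1/2}\preceq\frac8{dL^6}\Big(dL+\sum_{l\le j}\operatorname{rank}P_l\Big)Q_j.$$

*Proof.* Condition on the start of a phase and draw all of its $Z_i$ in advance. They are independent of the reference path, and each $\zeta_i$ is an isotropic Gaussian with variance at most $kL^{-6}$. Part (a) follows from Gaussian tail bounds, Lemma 7 and a union bound.

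In an ordinary round, $Y_t\in[0,1]$ and $|\bar f_t-v|\le1$. So for a unit vector $w$ determined before $\xi_t$, the variables $\langle\eta_t,w\rangle$ and $w^\top(\hat H_t-H_t)w$ have conditional sub-exponential norm at most $C$. By (3), their conditional means are at most $3\tau$ in absolute value, which is negligible in all bounds below. Similarly, $\operatorname{tr}(\hat H_t-H_t)$ has sub-exponential norm at most $C\sqrt d$. The vectors $x_i^\circ$ and $\delta_i^\circ$ are determined before $\xi_i$. Part (b) follows from Bernstein's inequality with $x=L$, the bound $\sqrt{dT}\le\kappa d$, and a tail bound for the noise in $\vartheta_n$.

For (c), fix a $T^{-12}$-net of the unit ball of $\mathbb R^{d+1}$ with at most $T^{26d}$ points. If $I\preceq Q_j\preceq T^{20}I$, the net points inside the ellipsoid $\{\bar y:\bar y^\top Q_j\bar y\le1\}$ form a $1/4$-net of it in its own norm. Up to a factor $2$, it suffices to bound each linear or quadratic form at those points.

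Fix a net point $\bar y$. Multiply every term that comes from phase $l$ by $\mathbf 1\{\bar y^\top Q_l\bar y\le1\}$. This indicator is known when phase $l$ starts. Since $Q_l\preceq Q_j$, it equals $1$ at the points we need. Each bound below fails with probability at most $2e^{-dL}$. This allows a union bound over the net and over all ranges of consecutive rounds or phases.

- *The bound on $E_j$.* By (2), the terms $\bar y^\top(\hat h_t-h_t)\bar y$ have sub-exponential norm at most $C\lambda/\kappa$. Apply Bernstein's inequality with $x=dL$.
- *The bound on the $N_l$.* The matrix $N_l$ is independent of $P_l$ and $Q_l$. So $dL^6\|P_lN_lQ_l^{1/2}\bar y\|^2$ is conditionally dominated by a $\chi^2_m$ variable with $m=\operatorname{rank}P_l$. As $\mathbb E\,e^{\chi^2_m/4}\le e^{m/2}$, the sum of these terms is at most $2\sum_l\operatorname{rank}P_l+4dL$.
- *The bound on the $\mathsf e_l$.* If phase $l$ has no ordinary round, then $\mathsf e_l=0$. Otherwise $Q_l(o)\le24W$. View $\omega_l$ as a linear map of $(1,y)$, and let $w_l$ be its value at $L^2\sqrt W\,\bar y$. By (1), $\|w_l\|^2\le100L^4W/\kappa\le\rho^2$. Bernstein's inequality bounds the contribution of the $\eta_t$ by $C\rho\sqrt{dLT}$. Given the start of a phase, $\mathbb E\exp(\max_{i\le T}|\langle\zeta_i,w_l\rangle|/\rho)\le4T$. So the terms $\kappa\zeta_n$ of at most $J$ phases contribute at most $\kappa\rho(J\log(4T)+dL)$. The total is at most $W/4$. ∎

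Lemmas 9 to 12 are deterministic statements on the event of Lemma 8.

### C.3 One Phase

**Lemma 9.** In every phase, $\sum_t\operatorname{tr}H_t\le2b$. If the phase ends with an update, then $\sum_t\operatorname{tr}H_t\ge b/2$.

*Proof.* The error of $\vartheta$ is at most $2\kappa dL\le b/4$. In the last ordinary round $n$, we have $\vartheta_{n-1}+\Delta V(c_n)<b$ and $\operatorname{tr}H_n\le\Delta V(c_n)+2d$. If the closing round has $\theta>0$, then $\vartheta_n+\operatorname{tr}H_{n+1}\le b$ by continuity. These facts give the upper bound. An update occurs only if $\vartheta_n+\operatorname{tr}H_{n+1}\ge b$, which gives the lower bound. ∎

**Lemma 10.** In a phase with $n$ ordinary rounds,
$$\sum_{i\le n}\langle g_i,c_i\rangle+\frac\kappa2\|p_n\|^2\le M+3b+\frac{dLn}\kappa+C\rho L\sqrt n.$$

*Proof.* The case $n=0$ is trivial. Optimality of $c_i$ gives
$$x_{i-1}=x_i^\circ+\frac{\nabla V(c_i)}\kappa,\qquad\delta_{i-1}=\delta_i^\circ+\frac{\nabla V(c_i)-g_i'}\kappa.$$
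Also $x_i=x_i^\circ-Y_i\xi_i/\kappa$ and $\delta_i=\delta_i^\circ-Y_i\xi_i/\kappa$. Expand the squared norms, use $\|Y_i\xi_i\|^2\le dL$, and telescope. For every $m\le n$,
$$\sum_{i\le m}\langle g_i,x_i^\circ\rangle+\frac\kappa2\|x_m\|^2\le\frac{dLm}{2\kappa}-\sum_{i\le m}\langle\eta_i,x_i^\circ\rangle,\tag{4}$$
$$\sum_{i\le m}\langle g_i-g_i',\delta_i^\circ\rangle+\frac\kappa2\|\delta_m\|^2\le\frac{dLm}{2\kappa}-\sum_{i\le m}\langle\eta_i,\delta_i^\circ\rangle.\tag{5}$$
Since $c_i-r_i=\delta_i^\circ+\zeta_{i-1}$, monotonicity of $\nabla G_i$ and Lemma 7 give
$$-\langle g_i-g_i',\delta_i^\circ\rangle\le\langle g_i-g_i',\zeta_{i-1}\rangle\le\langle g_i-g_i',\delta_i^\circ\rangle+\operatorname{tr}H_i+\tau.\tag{6}$$

We check that the indicators in Lemma 8(b) equal $1$. By (1), $\|c_i\|^2\le CW/\kappa=C\rho^2/L^5$, so $\|x_i^\circ\|\le\rho$. Suppose inductively that $\|\delta_i^\circ\|\le\rho$ for $i<m$. By (6), $\langle g_i-g_i',\delta_i^\circ\rangle\ge-(\operatorname{tr}H_i+\tau)/2$. Since $\|\eta_m\|\le\kappa$, inequality (5) and Lemma 9 give
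$$\frac\kappa2\|\delta_m\|^2\le b+1+\frac{dLT}\kappa+C\rho L\sqrt T+\kappa\|\delta_m^\circ\|\le W+\kappa\|\delta_m^\circ\|.$$
As $\|\delta_m^\circ\|\le\|\delta_m\|+1$ and $W=\kappa\rho^2/L^5$, this forces $\|\delta_m^\circ\|\le\rho$. In particular $r_i=\bar r_i$ for all $i\le n$.

Now substitute $c_i=x_i^\circ+\zeta_{i-1}$, and use
$$\tfrac12\|p_n\|^2\le\tfrac12\|x_n\|^2+\langle\zeta_n,r_n\rangle+\tfrac12\|\delta_n\|^2+\|\zeta_n\|^2.$$
By (4), (5) and (6), the quantity in the lemma is at most
$$\frac{dLn}\kappa+C\rho L\sqrt n+2b+1+\kappa d+\Big[\sum_{i\le n}\langle g_i',\zeta_{i-1}\rangle+\kappa\langle r_n,\zeta_n\rangle\Big].$$
Collect the coefficient of each $Z_i$ in the bracket. Because $g_i'=\kappa(r_{i-1}-r_i)$, the bracket equals
$$\kappa\sum_{i\le n}\big\langle Z_i,\;r_i-\mathbf 1\{i^+\le n\}\,r_{i^+}\big\rangle=M+\kappa\sum_{i\le n<i^+}\langle Z_i,\bar r_{i^+}\rangle\le M+\kappa\rho.$$
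Finally, $1+\kappa d+\kappa\rho\le b$. ∎

### C.4 The Regularizer Tracks the Curvature

**Lemma 11.** Every phase $j$ of an epoch satisfies $j\le J$ and
$$\frac{\mathcal H_{<j}}{2L^2}\preceq Q_j\preceq2Q_0+\mathcal H_{<j}\preceq T^{20}I,\qquad\mathcal H_j\preceq25\,Q_j.$$
Every update satisfies $u_j\preceq16L\,Q_j$.

*Proof.* Active centers have Euclidean norm at most $5$, so $h_t(y)\le CT^{15}(1+\|y\|^2)$. This gives the bound $T^{20}I$. By (2) and Lemma 9, $\operatorname{tr}(Q_j^{-1}\mathcal H_j)\le25$, so $\mathcal H_j\preceq25\,Q_j$. The same trace is at least $1/8$ if the phase ends with an update.

We prove the remaining claims by induction. They are clear for $j=1$. Suppose they hold through phase $j$, and that this phase ends with an update. Write $S=S_j$ and $P=P_j$.

*Size and rank.* We have $S\succeq0$, $\|S\|\le3$ and $\operatorname{tr}S\le25|\mathcal I(j)|/L^2$. Note that $\sum_{l\le j}T_l\le kT$, $T\le d\kappa^2$ and $d\le\kappa^2$. So Lemma 8(c) gives
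$$\sum_{l\le j}\|E_l\|^2\le\frac{C\lambda^2}{\kappa^2}\big(dLkT+Jd^2L^2\big)\le L^{-4}.$$
Hence $S'$ and $S''$ are within $1/(2L)$ of $S$ in operator norm. It follows that
$$u_j\preceq16LQ_j,\qquad\operatorname{rank}P\le2L\operatorname{tr}S\le|\mathcal I(j)|,\qquad\|(I-P)S\|\le\frac3{2L}.$$

*Lower bound on $Q_{j+1}$.* For a unit vector $x$,
$$x^\top Sx\le\|Sx\|\le\|PS''x\|+\frac2L\le L\|PS''x\|^2+\frac3L.$$
Equivalently, $L^{-2}\sum_{l\in\mathcal I(j)}\mathcal H_l\preceq u_j+\frac3LQ_j$. The same holds for earlier updates. Summing over the blocks that partition $\{1,\dots,j\}$ gives
$$L^{-2}\mathcal H_{\le j}\preceq(1+3k/L)\,Q_{j+1}\preceq2Q_{j+1}.$$

*Upper bound on $Q_{j+1}$.* Since $S''=S+E_j+N_j$ and $S^2\preceq3S$,
$$S''^\top PS''\preceq9S+3\|E_j\|^2I+3N_j^\top PN_j.$$
Sum over the updates so far. Each phase lies in at most $k$ blocks, and $\sum_l\operatorname{rank}P_l\le kJ$. By Lemma 8(c),
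$$Q_{j+1}-Q_0\preceq\frac{9k}L\mathcal H_{\le j}+3L\big(L^{-4}+8L^{-2}\big)Q_j\preceq\frac12\mathcal H_{\le j}+\frac12Q_{j+1}.$$
Thus $Q_{j+1}\preceq2Q_0+\mathcal H_{\le j}$.

*Number of phases.* Let $X_l=2Q_0+\mathcal H_{<l}$, so that $X_l\preceq3L^2Q_l$. For $l\le j$,
$$\frac{\det X_{l+1}}{\det X_l}\ge1+\operatorname{tr}(X_l^{-1}\mathcal H_l)\ge1+\frac1{24L^2}.$$
As $I\preceq X_l\preceq T^{20}I$, we conclude that $j+1\le CdL^2\log T\le J$. ∎

### C.5 One Epoch

Let $\mu_t$ be the conditional expectation of $f_t(a_t)$ given everything before round $t$.

**Lemma 12.** For every epoch and every $y\in\mathcal K_0$,
$$\sum_{t\in\text{epoch}}\big(\mu_t-f_t(y)\big)\le\sum_jM_j+10W.$$
If the epoch ends with a restart, the term $10W$ can be omitted.

*Proof.* Let $Q$ and $A$ belong to the last phase of the epoch that contains a round. Let $z$ be the center of that phase's closing round. If the horizon ends before a closing round, let $z=\omega^{-1}(p_n)$. Let $\mathcal H=\sum_th_t$. Here and below, sums run over the epoch.

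*Step 1: $Q(z)\le CLW$.* If the closing round is active, then $Q(z)\le24W$. Otherwise $z=\omega^{-1}(p_n)$. If $n\ge1$, then $\|p_n-c_n\|\le1+2\sqrt d$, so (1) gives $Q(z)\le49W$. If $n=0$, then $z=o$, and $Q(o)=W$ in the first phase. In a later phase, $o$ was produced by an update $u$ from some $Q',A',z'$ with $Q'(z')<24W$. Then
$$\frac\kappa2\|o-z'\|_{A'}^2+u(o)\le u(z')\le CLW,$$
and (1) gives $Q(o)=Q'(o)+u(o)\le CLW$.

*Step 2: an identity.* We follow the squared distance from $y$ to the current point through the epoch. Initially it is $\frac\kappa2\|\omega_1(y)\|^2=Q_0(y)-W$. With $w=\omega(y)$, the ordinary rounds of a phase give
$$\frac\kappa2\|w\|^2+\sum_{i\le n}\ell_i(y)=\frac\kappa2\|w-p_n\|^2+\langle\mathsf e,w\rangle-\Big[\sum_{i\le n}\langle g_i,c_i\rangle+\frac\kappa2\|p_n\|^2\Big].$$
A closing round $t$ has $g_t=\kappa(p_n-c_t)$, so
$$\frac\kappa2\|w-p_n\|^2+\ell_t(y)=\frac\kappa2\|w-c_t\|^2+\frac\kappa2\|c_t-p_n\|^2.$$
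Adding $u_j(y)\ge0$ to $\frac\kappa2\|w-c_t\|^2$ gives $\frac\kappa2\|\omega_{j+1}(y)\|^2$ plus a nonnegative constant. Chaining these identities,
$$Q(y)+\sum_t\ell_t(y)=m+\frac\kappa2\|y-z\|_A^2+\sum_j\langle\mathsf e_j,\omega_j(y)\rangle,\tag{7}$$
where $m$ does not depend on $y$. By Lemmas 10 and 11,
$$m\ge W-\sum_jM_j-3Jb-\frac{dLT}\kappa-C\rho L\sqrt{JT}\ge-\sum_jM_j.$$

*Step 3: a global lower bound.* Let $\Phi=4Q_0+\sum_ts_t$, which is convex, and let $\Omega=\{y:Q(y)\le L^4W\}$. On $\Omega$, (2) gives $\|\omega(y)-c_t\|\le\rho$ for every active round, in that round's coordinates. So by part 2 of Lemma 6,
$$2\mathcal H-1\le\sum_t(s_t-\ell_t)\le8\mathcal H+1\quad\text{on }\Omega.$$
Lemma 11 gives $4Q_0+2\mathcal H\ge2Q$ and $\mathcal H\le CL^2Q$. Combining these with (7) and Lemma 8(c),
$$\Phi(y)\ge m+\frac\kappa2\|y-z\|_A^2+Q(y)-W\qquad\text{for }y\in\Omega.\tag{8}$$
By Step 1, $z$ lies in the interior of $\Omega$, and the same facts give $\Phi(z)\le m+CL^3W$. By (8), $\Phi\ge m+(L^4-1)W>\Phi(z)$ on the boundary of $\Omega$. Convexity therefore places the global minimum of $\Phi$ inside $\Omega$. Now (8) and (1) give
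$$\Phi(y)\ge m+\tfrac12Q(z)-W\qquad\text{for all }y\in\mathbb R^d.$$

*Step 4: the regret.* Let $y\in\mathcal K_0$. In an ordinary round, (3) gives $\mu_t\le G_t(c_t)+\tau$ and $\bar f_t(y)\le f_t(y)$. In a closing round, $\mu_t-f_t(y)\le1$, $G_t(c_t)\ge0$ and $v(y)=0$. There are at most $J$ closing rounds. By part 1 of Lemma 6 and Lemma 9,
$$\sum_t\big(\mu_t-f_t(y)\big)\le-\sum_ts_t(y)+4Jb+J+1\le-\Phi(y)+9W,$$
where we used $Q_0(y)\le2W$. By Steps 2 and 3, this is at most $\sum_jM_j+10W-\frac12Q(z)$. At a restart $Q(z)\ge24W$, which gives the second claim. ∎

### C.6 Conclusion

Let $\mathcal M$ be the sum of $M$ over all phases of all epochs. Each $Z_i$ is drawn after its round has been declared ordinary, and it multiplies a vector fixed at the start of the phase. So $\mathcal M$ is a sum of at most $T$ martingale differences, with $\mathbb E\mathcal M=0$ and $\mathbb E\mathcal M^2\le T(\kappa\rho)^2\le T^3$.

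Let $\mathcal G$ be the event of Lemma 8. By Cauchy–Schwarz, $\mathbb E[\mathcal M\mathbf 1_{\mathcal G}]=-\mathbb E[\mathcal M\mathbf 1_{\mathcal G^c}]\le1$. Every epoch but the last ends with a restart. Summing Lemma 12 over epochs gives, for $y\in\mathcal K_0$,
$$\mathbb E\sum_{t=1}^T\big(f_t(a_t)-f_t(y)\big)\le10W+1+T\,\mathbb P(\mathcal G^c)\le10W+2.$$
Add $1$ for the restriction to $\mathcal K_0$ and $1$ for the Laplace noise. This proves Lemma 3. ∎

## Appendix D: Proof of Theorem 4

The notation of this appendix is independent of the earlier ones.

### D.1 Changing the Environment

An *environment* over $n$ rounds is a sequence of measurable functions $\mu_t(a_1,\dots,a_t)\in[-1,3]$. Its feedback in round $t$ is $y_t=(\mu_t+1)/8+\upsilon_t$, where the $\upsilon_t$ are independent and uniform on $[0,1/2]$. An environment need not come from convex or oblivious losses. The next lemma is a bandit form of an inequality of Karwa and Vadhan (2018); see also Azize and Basu (2022).

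**Lemma 13.** Let $\mathbb P$ and $\mathbb P'$ be the laws of the actions of an $\varepsilon$-differentially private algorithm in environments $\mu$ and $\mu'$, where $\varepsilon\le1$. Then
$$\frac{d\mathbb P}{d\mathbb P'}(a)\le\exp\Big(\varepsilon\sum_t|\mu_t(a)-\mu_t'(a)|\Big).$$

*Proof.* Let $\pi(\cdot\mid y)$ be the law of the actions on the constant losses $f_t\equiv y_t$. These losses are convex and oblivious. By privacy, $\pi(\cdot\mid y)$ has a density $\varrho(a,y)$ with respect to $\pi(\cdot\mid0)$. Almost everywhere, this density changes by a factor of at most $e^\varepsilon$ when one coordinate of $y$ changes.

By the chain rule, the density of $\mathbb P$ at $a$ is $\int\varrho(a,y)\prod_t\nu_t(dy_t)$, where $\nu_t$ is the feedback law determined by $\mu_t(a)$. The same holds for $\mathbb P'$ with laws $\nu_t'$. Replace the $\nu_t$ by the $\nu_t'$ one at a time. Each replacement changes the integral by a factor of at most $1+(e^\varepsilon-1)\operatorname{TV}(\nu_t,\nu_t')$. Finally, $\operatorname{TV}(\nu_t,\nu'_t)\le|\mu_t(a)-\mu_t'(a)|/4$. ∎

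We use the following consequence of Markov's inequality. Suppose both environments depend on common hidden random variables, and $\mathbb E_{\mathbb P}\big[\varepsilon\sum_t|\mu_t-\mu_t'|\big]\le\beta$. Then every event $\mathcal E$ that depends on the actions and the hidden variables satisfies
$$\mathbb P(\mathcal E)\le\tfrac1{10}+e^{10\beta}\,\mathbb P'(\mathcal E).\tag{9}$$

### D.2 The Instance

Let $m=\lfloor d/2\rfloor$, which we assume is large. Put $\gamma=m^{-3/2}$, $n=\lfloor m^4/\varepsilon\rfloor\le T$ and $k=\lfloor m/100\rfloor$. Write the first $2m$ coordinates of an action as $(p,q)\in\mathbb R^m\times\mathbb R^m$.

Draw $B$ from Haar measure on the orthogonal group, and draw $u$ independently and uniformly from the unit sphere of $\mathbb R^m$. With $F(p,q)=\|p-Bq\|-\gamma\langle u,q\rangle$, set
$$f_t=(F+1)/8+\upsilon_t\quad(t\le n),\qquad f_t=0\quad(t>n).$$
These losses are convex, $1$-Lipschitz and $[0,1]$-valued on $\mathbb B$. Let $\mathbb P$ denote the resulting law, which corresponds to the environment $\mu_t=F(a_t)$.

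Let $r_t=\|p_t-Bq_t\|$. The regret against the point $(Bu,u)/\sqrt2$ is $\frac18\sum_{t\le n}R_t$, where
$$R_t=r_t+\gamma\big(2^{-1/2}-\langle u,q_t\rangle\big).$$
We have $2\langle u,q_t\rangle\le\|q_t+B^\top p_t\|+r_t\le\sqrt2+r_t$, so $R_t\ge r_t/2\ge0$. Let $c_1=10^{-8}$, and suppose for a contradiction that
$$\mathbb E\sum_tR_t\le c_1m^{5/2}/\varepsilon.\tag{10}$$

We now track the directions in which the learner has found the subspace $\{p=Bq\}$. *Mark* each round independently with probability $\varepsilon$. The marks are hidden from the learner. Let $U_0=\{0\}$. In round $t$:

- Write $q_t=q_t^\parallel+q_t^\perp$ with $q_t^\parallel\in U_{t-1}$ and $q_t^\perp\perp U_{t-1}$. Let $p_t^\perp$ be the component of $p_t$ orthogonal to $BU_{t-1}$.
- Call the round a *hit* if $\|p_t^\perp-Bq_t^\perp\|<\|q_t^\perp\|/2$.
- At a marked hit, let $U_t=U_{t-1}+\operatorname{span}(q_t^\perp)$. Otherwise let $U_t=U_{t-1}$.

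Stop this process at the $k$-th marked hit or at time $n$, whichever comes first. Let $U$ be the final subspace.

The vector $p_t^\perp-Bq_t^\perp$ is an orthogonal projection of $p_t-Bq_t$. So in a round that is not a hit,
$$\|q_t^\perp\|\le2r_t,\qquad\|p_t^\perp\|\le3r_t.\tag{11}$$
A round's mark is independent of the past and of whether the round is a hit. Hence the expected number of hits up to the stopping time is at most $k/\varepsilon$.

### D.3 Few Directions Are Found

**Lemma 14.** Under (10), $\mathbb P(\dim U=k)\le1/5$.

*Proof.* Let $\Gamma$ be an independent $m\times m$ matrix with independent $\mathcal N(0,1600/m)$ entries, and let $B'=B+\Gamma$. Up to the stopping time, define
$$\mu_t'=\Big(\|p_t\|^2+\|q_t\|^2-2\langle p_t,Bq_t^\parallel\rangle-2\langle p_t^\perp,B'q_t^\perp\rangle\Big)_+^{1/2}-\gamma\langle u,q_t\rangle,$$
clipped to $[-1,3]$. Afterwards let $\mu_t'=\mu_t$.

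*The two environments are close.* The expression in parentheses equals $r_t^2-2\langle p_t^\perp,\Gamma q_t^\perp\rangle$. Under $\mathbb P$, the matrix $\Gamma$ is independent of the actions, the marks and $B$. In a round that is not a hit, (11) therefore gives
$$\mathbb E_\Gamma|\mu_t-\mu_t'|\le\frac{2\,\mathbb E_\Gamma|\langle p_t^\perp,\Gamma q_t^\perp\rangle|}{r_t}\le\frac{480\,r_t}{\sqrt m}.$$
If $r_t=0$ in such a round, the difference is zero. At a hit the difference is at most $4$. By (10), inequality (9) applies with $\beta=960\,c_1m^2+4k$.

*Making $B'$ independent of $B$.* Let $\mathbb P_0$ be defined like $\mathbb P'$, but with $B'=\Gamma$. Regard both as joint laws of $B$, $B'$, $u$, the marks and the actions. Their likelihood ratio is that of a Gaussian shift by $B$. Its second moment under $\mathbb P_0$ is $\exp(m\|B\|_F^2/1600)=e^{m^2/1600}$. By Cauchy–Schwarz,
$$\mathbb P'(\dim U=k)^2\le e^{m^2/1600}\,\mathbb P_0(\dim U=k).$$

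*Under $\mathbb P_0$, hits are blind guesses.* Fix times $t_1<\dots<t_k$. Consider the modified process that adds $q_t^\perp$ to the subspace at exactly these times, whether or not they are marked hits. The two processes coincide if the marked hits of the original one occur exactly at $t_1,\dots,t_k$.

In the modified process, the feedback depends on $B$ only through its restriction to the current subspace. By invariance of Haar measure, given the past and this restriction, $B$ is uniform among the orthogonal extensions of the restriction. If $q_t^\perp\ne0$, then $Bq_t^\perp/\|q_t^\perp\|$ is thus uniform on the unit sphere of a space of dimension at least $m-k$.

A hit requires this vector to lie within distance $1/2$ of a fixed vector, and hence in a fixed cap of angular radius $30^\circ$. That cap has measure at most $e^{-3(m-k)/8}\le e^{-m/3}$. So each $t_i$ is a marked hit with conditional probability at most $\varepsilon e^{-m/3}$. A union bound over the times gives
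$$\mathbb P_0(\dim U=k)\le\big(n\varepsilon e^{-m/3}\big)^k\le e^{-m^2/500}.$$

Hence $\mathbb P'(\dim U=k)\le e^{-m^2/1500}$. Since $10\beta\le10^{-4}m^2+m$, inequality (9) proves the lemma for large $m$. ∎

### D.4 The Directions Found Miss the Optimum

Let $u_U$ be the projection of $u$ onto $U$.

**Lemma 15.** Under (10), $\mathbb P(\|u_U\|\ge1/2)\le1/5$.

*Proof.* Up to the stopping time, use the environment $\mu_t'=r_t-\gamma\langle u,q_t^\parallel\rangle$. Afterwards let $\mu_t'=\mu_t$. By (11), $|\mu_t-\mu_t'|\le2\gamma r_t$ in rounds that are not hits, and it is at most $\gamma$ at hits. So (9) applies with $\beta=4c_1m+1$.

Condition on $B$ and the marks. Under $\mathbb P'$, the process learns about $u$ only through its coordinates along the orthonormal vectors added to the subspace. Each of these vectors is chosen before its coordinate is used. By rotational invariance, $\|u_U\|$ is stochastically dominated by the norm of the first $k$ coordinates of a uniform unit vector.

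That norm is a $1$-Lipschitz function with mean at most $1/10$. Concentration on the sphere gives $\mathbb P'(\|u_U\|\ge1/2)\le e^{-m/20}$ for large $m$. Now apply (9). ∎

### D.5 Conclusion

By Markov's inequality, with probability at least $9/10$ there are at most $10k/\varepsilon\le n/2$ hits up to the stopping time. Together with Lemmas 14 and 15, the following all hold with probability at least $1/2$:

- the process runs for all $n$ rounds;
- $\|u_U\|<1/2$;
- at least $n/2$ rounds are not hits.

On this event, in each round that is not a hit, (11) gives $\langle u,q_t\rangle\le1/2+2r_t$. Hence
$$R_t\ge(1-2\gamma)r_t+\gamma\big(2^{-1/2}-1/2\big)\ge\gamma/5.$$
Since every $R_t$ is nonnegative,
$$\mathbb E\sum_tR_t\ge\frac{\gamma n}{20}\ge\frac{m^{5/2}}{40\,\varepsilon},$$
which contradicts (10).

The expected regret on the random instance therefore exceeds $c_1m^{5/2}/(8\varepsilon)$. The same then holds for some fixed realization of $B$, $u$ and $\upsilon_{1:n}$, which is an oblivious loss sequence. This proves Theorem 4. ∎
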